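# Personalized Meta GFlowNets Need $\epsilon^{-3}$ Trajectories but Only $\epsilon^{-2}$ Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized meta GFlowNets train one flow per task and tie these flows to a meta flow by a quadratic penalty. Ji et al. proved that their algorithm pGFlowMeta brings the squared gradient down to an error floor at rate $T^{-1/2}$. For gradient norm $\epsilon$, this costs $O(\epsilon^{-6})$ trajectories and reward evaluations per task. Variance reduction lowers both costs to $O(\epsilon^{-3})$.

We determine both costs up to logarithmic factors, for a fixed number of tasks and for guarantees independent of the numbers of parameters and states. A polynomial-time algorithm converges at rate $1/T$, with no floor and no assumption on task similarity. It uses $O(\epsilon^{-3})$ trajectories and only $\tilde O(\epsilon^{-2})$ reward evaluations. Conversely, finding an $\epsilon$-stationary point whose loss is not noticeably above the initial loss requires $\tilde\Omega(\epsilon^{-3})$ trajectories and $\Omega(\epsilon^{-2})$ reward evaluations. These lower bounds hold for every learner, including those that know the whole flow network and have unlimited computation.

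## 1 Introduction

Generative flow networks (GFlowNets) [2] learn to sample objects in proportion to a reward. Training consumes two resources. Trajectories must be generated, and the objects at their ends must be scored. In molecule or sequence design, scoring is by far the more expensive step [2, 3].

Ji et al. [1] extended GFlowNets to several distinct tasks. Their objective $\mathcal L$ is an average of Moreau envelopes of flow-matching losses. Their main theorem bounds $\mathbb E\|\nabla\mathcal L\|^2$ after $T$ rounds by $O(T^{-1/2})$ plus a floor of order $1/K$, where $K$ is the batch size. It assumes that the gradients of the tasks are uniformly close.

Standard variance reduction improves this theorem, but it leaves two questions open. It scores every trajectory that it draws, which may be wasteful. It is also known to be optimal only among methods that access samples through local derivatives, whereas a learner can evaluate the loss of a stored trajectory at every parameter. This paper addresses both questions.

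| | Rounds | Trajectories per task | Reward evaluations per task |
|---|---|---|---|
| Ji et al. [1, Theorem 2] | $\epsilon^{-4}$ | $\epsilon^{-6}$ | $\epsilon^{-6}$ |
| Variance reduction [8, 9] on the joint objective | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Theorem 1 | $\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-2}\log^2(1/\epsilon)$ |
| Lower bounds for all learners (Theorems 2, 3) | | $\epsilon^{-3}/\log^3(1/\epsilon)$ | $\epsilon^{-2}$ |

### 1.1 Main Contributions

First, we give an algorithm that trains each flow on a proxy reward and corrects the proxy with a small, reused set of scored trajectories. No model of the reward is assumed.

Second, we strengthen both inequalities of [1, Theorem 2] under weaker assumptions. The number of reward evaluations falls below the variance-reduction bound by a factor of nearly $1/\epsilon$, with no dependence on the dimension or the state space.

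Finally, we prove that both counts are optimal up to logarithms. The trajectory bound is the main technical result. We know of no earlier lower bound of order $\epsilon^{-3}$ for smooth nonconvex learning that places no restriction on how the samples are used. Remark 3 states its scope.

### 1.2 Related Works

**Personalization and GFlowNets.** The objective and analysis of [1] follow pFedMe [4]. Mishchenko et al. [5] treat inexact inner steps for the same objective. Our proximal step on the penalty is the one used by Hanzely et al. [6]. Hu et al. [7] prove global rates for a single GFlowNet under a conditioning assumption on the Fisher matrix, which we do not make. Proxy rewards are common in practice [2, 3].

**Complexity of stationary points.** Recursive gradient estimators [8, 9] use $O(\epsilon^{-3})$ samples. This is optimal for first-order oracles under mean-squared smoothness [10]. The lower bounds of [11] allow saved samples to be revisited, but only through a derivative oracle. A minibatch proximal method also attains $\epsilon^{-3}$, and its authors note that [10] does not cover it [12]. Uniform convergence needs a number of samples that grows with the dimension [13]. Foster et al. [14] separate oracle and sample complexity in the convex case. Arora et al. [15] point out that no sample lower bound beyond the convex one was known.

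**Adaptive data analysis.** Adding noise to make data reusable goes back to [16, 17] and was applied to gradients in [18]. The dependence on accuracy is studied in [19, 20]. Lemma 3 is a tool of this kind, proved here in the form we need. The proxy update is a Euclidean relative of private multiplicative weights [21], and the closest mechanism is that of Huh [22].

Our lower bound borrows the idea of identifying and then silencing samples from [23, 24], and the correlation test from [25]. In those works an interactive adversary knows the distribution. Here the attack must be built into one public smooth loss, a difficulty related to the balanced model of [26]. Encoding a computation as a descending valley is familiar from [27].

## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Generative Flow Networks

Task $i\in\{1,\dots,N\}$ has a finite directed acyclic graph with root $s_0$ and a reward $R_i$ that vanishes at nonterminal states. It also has a trajectory law $p_i$ which, as in [1], does not depend on the parameters.

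An edge carries flow $F_\theta(s,a)$, where $\theta\in\mathbb R^d$. Let $\delta_{i,\theta}(s)$ be the inflow minus the outflow at $s$. For a function $r$ on states, put
$$f_i(\theta,r;\tau)=\sum_{s\in\tau\setminus\{s_0\}}\big(\delta_{i,\theta}(s)-r(s)\big)^2,\qquad \ell_i(\theta,r)=\mathbb E_{\tau\sim p_i}f_i(\theta,r;\tau).$$
The flow-matching loss is $\ell_i(\theta)=\ell_i(\theta,R_i)$.

### 2.2 The Personalized Objective

For $\lambda>0$, the objective of [1] is
$$\mathcal L(w)=\frac1N\sum_{i=1}^N\mathcal L_i(w),\qquad \mathcal L_i(w)=\min_\theta\Big\{\ell_i(\theta)+\frac\lambda2\|\theta-w\|^2\Big\}.$$
We write $\theta_i^\star(w)$ for the minimizer. Given an initial point $w^0$, let
$$\ell^0=\frac1N\sum_i\ell_i(w^0),\qquad \Delta=\ell^0-\inf\mathcal L .$$

Drawing a trajectory reveals its states and their incident edges. Evaluating the reward of a terminal state is a separate operation, and we count the two separately.

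## 3 Personalized Meta GFlowNets with Proxy Rewards

We first describe how scored trajectories are reused, and then the training method.

### 3.1 Reusing Scored Trajectories

Gradients computed repeatedly on one sample eventually overfit it. Algorithm 1 therefore splits the sample into blocks and reweights each block to agree with the next one. Later blocks are consulted through more noise, so they overfit less. For $T\ge50$ queries, set
$$m=T\lceil40\ln(2T)\rceil,\quad J=\lceil2\log_2m\rceil+1,\quad \alpha_j=4^{1-j},\quad \sigma_j^2=20\cdot4^j/m .$$

**Algorithm 1: Replay (one copy per task)**

1. Draw independent blocks $S_1,\dots,S_J$ of $m$ trajectories each and evaluate their rewards. Set $u_{j,1}\equiv0$.
2. The $t$-th query is a map $g_t$ from trajectories to the unit ball of $\mathbb R^d$. Set $a_{0,t}=0$ and
$$a_{j,t}=\frac1m\sum_{\tau\in S_j}\big(1+\operatorname{clip}_{[-1,1]}u_{j,t}(\tau)\big)g_t(\tau),\qquad 1\le j\le J.$$
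3. For $0\le j<J$, draw $\xi_{j,t}\sim\mathcal N(0,I_d)$ and set $y_{j,t}=a_{j+1,t}-a_{j,t}+\sigma_j\xi_{j,t}$.
4. For $1\le j<J$, set $u_{j,t+1}=u_{j,t}+\alpha_j\langle y_{j,t},g_t\rangle$. Keep $u_{J,t+1}\equiv0$.
5. Return $y_{0,t}$.

### 3.2 Training on a Proxy Reward

The noise in $y_{0,t}$ has norm about $\sigma_0\sqrt d$, so $y_{0,t}$ is a poor search direction. We use it only to update a proxy reward. That update involves one-dimensional projections of the noise, whose size does not depend on $d$. The flow is trained on the proxy, using unscored trajectories. The constants $G$ and $Q$ are given in Lemma 1.

**Algorithm 2: Personalized training with proxy rewards**

Set $q=\lceil\sqrt T\rceil$, $w^1=\theta_i^1=w^0$ and $r_i^1\equiv0$. For $t=1,\dots,T$, do the following for all tasks in parallel.

1. If $q$ divides $t-1$, let $v_i^t$ be the average of $\nabla f_i(\theta_i^t,r_i^t;\tau)$ over $T$ fresh unscored trajectories. Otherwise let $v_i^t$ be $v_i^{t-1}$ plus the average of
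$$\nabla f_i(\theta_i^t,r_i^t;\tau)-\nabla f_i(\theta_i^{t-1},r_i^{t-1};\tau)$$
over $100q$ fresh unscored trajectories.
2. Query Replay with $\nabla f_i(\theta_i^t,R_i;\cdot)/G$. Let $b_i^t$ be $G$ times the answer.
3. Update the proxy:
$$r_i^{t+1}(s)=\operatorname{clip}_{[0,H_0]}\Big(r_i^t(s)+\frac1{2Q}\big\langle v_i^t-b_i^t,\nabla\delta_{i,\theta_i^t}(s)\big\rangle\Big).$$
4. Update the parameters:
$$w^{t+1}=\frac1N\sum_j(\theta_j^t-\eta v_j^t),\qquad \theta_i^{t+1}=\frac{\theta_i^t-\eta v_i^t+\eta\lambda w^{t+1}}{1+\eta\lambda}.$$

Output $(\hat w,\hat\theta_1,\dots,\hat\theta_N)$, the iterate at a uniformly random index in $\{2,\dots,T+1\}$.

The proxy is never tabulated. Its value at a state is computed from the stored updates. The run takes $O(T^{5/2})$ gradient computations along trajectories per task.

## 4 Theoretical Analysis

All proofs are in the Appendix. We use the following assumptions.

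**Assumption 1.** On every edge, $|F_\theta|\le B$, the map $\theta\mapsto F_\theta$ is $L_0$-Lipschitz, and its gradient is $L_1$-Lipschitz.

**Assumption 2.** A trajectory has at most $H_1$ states other than $s_0$. Each such state has at most $H_2$ incoming and $H_2$ outgoing edges. Rewards lie in $[0,H_0]$.

*Remark 1.* These are Assumptions 2–4 of [1], except that the degree of the root is unrestricted. Their Assumption 1, on gradient variance and task diversity, is not needed for convergence.

**Lemma 1.** Put $D=2H_2L_0$, $Q=H_1D^2$ and
$$G=2H_1(H_0+2H_2B)D,\qquad L=2H_1\big[2H_2L_1(H_0+2H_2B)+D^2\big].$$
If $r,r'$ take values in $[0,H_0]$, then $f_i(\cdot,r;\tau)$ is $G$-Lipschitz and $L$-smooth, and
$$\|\nabla f_i(\theta,r;\tau)-\nabla f_i(\theta,r';\tau)\|^2\le4Q\sum_{s\in\tau\setminus\{s_0\}}(r(s)-r'(s))^2.$$

**Lemma 2.** Let $\lambda>L$. Then $\nabla\mathcal L_i(w)=\lambda(w-\theta_i^\star(w))$, and for every $\theta$,
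$$(\lambda-L)\|\theta-\theta_i^\star(w)\|\le\|\nabla\ell_i(\theta)+\lambda(\theta-w)\|.$$
If $\|\nabla\mathcal L_i(w)\|\le\epsilon$, then $\|\nabla\ell_i(w)\|\le2\epsilon$ and $\ell_i(w)\le\mathcal L_i(w)+G\epsilon/L$.

We can now state the convergence theorem.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\lambda>0$, $T\ge50$ and $0<\eta\le1/(2L)$. Algorithm 2 uses $O(T^{3/2})$ trajectories and $O(T\log^2T)$ reward evaluations per task. With $\epsilon_T^2=C(\Delta/\eta+G^2)/T$, its output satisfies $\hat w=\frac1N\sum_i\hat\theta_i$ and
$$\frac1N\sum_i\mathbb E\|\nabla\ell_i(\hat\theta_i)+\lambda(\hat\theta_i-\hat w)\|^2\le\epsilon_T^2,\qquad \mathbb E\big(\mathcal L(\hat w)-\ell^0\big)_+\le C\eta(G^2+L\Delta).\tag{1}$$
If $\lambda>L$, then
$$\mathbb E\|\nabla\mathcal L(\hat w)\|^2\le\frac{\lambda^2}N\sum_i\mathbb E\|\hat\theta_i-\theta_i^\star(\hat w)\|^2\le\frac{\lambda^2\epsilon_T^2}{(\lambda-L)^2}.\tag{2}$$
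If moreover $\frac1N\sum_i\|\nabla\ell_i(w)-\frac1N\sum_j\nabla\ell_j(w)\|^2\le\kappa_2^2$ for all $w$, then
$$\frac1N\sum_i\mathbb E\|\hat\theta_i-\hat w\|^2\le\frac{(\kappa_2+\epsilon_T)^2}{(\lambda-L)^2}.\tag{3}$$

*Remark 2.* Inequalities (2) and (3) replace the two inequalities of [1, Theorem 2]. Our $L$ equals $2L_\ell$ in their notation, because differentiating the square gives a factor 2. Their condition $\lambda^2\ge8L_\ell^2+1$ therefore implies $\lambda>L$. Our $\Delta$ exceeds their initial gap by at most $G^2/(2\lambda)$.

For the lower bounds, call $w$ an **$\epsilon$-solution** if
$$\|\nabla\mathcal L(w)\|\le\epsilon\quad\text{and}\quad\mathcal L(w)\le\ell^0+\tfrac1{2000}.$$
Suppose the constants in Assumptions 1 and 2 are absolute and $\lambda\ge2L$. Take $\eta$ to be a small constant and $T=O(\epsilon^{-2})$. By Markov's inequality, Algorithm 2 then returns an $\epsilon$-solution with probability at least $3/4$.

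In the next two theorems, the constants in Assumptions 1 and 2 are absolute and $\lambda>L$ is arbitrary. All $N$ tasks coincide, and $n$ is the total over tasks. A learner is any randomized procedure. It knows the graph and the whole map $\theta\mapsto F_\theta$.

**Theorem 2.** For every $n\ge1$ there are a flow network, an initial point and a known trajectory law with the following property. For every learner that makes at most $n$ adaptive reward evaluations, there is a reward for which it fails to return a $(c/\sqrt n)$-solution with probability at least $1/3$.

**Theorem 3.** For every $n\ge2$ there are a flow network, an initial point and a known reward with the following property. For every learner that receives $n$ independent trajectories, there is a trajectory law for which it fails to return an $\epsilon$-solution with probability at least $0.9$, where
$$\epsilon=\frac{c}{n^{1/3}\ln n}.$$

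*Remark 3.* The lower bounds have three limits.

- They use the second condition in the definition of an $\epsilon$-solution. The hard losses have easily found stationary points at their maximum value, and this condition excludes them.
- In Theorem 3, the dimension and the degree of the root are very large. Better bounds that depend on these quantities are not ruled out.
- They do not determine the dependence on $N$.

## 5 Conclusion

Personalized meta GFlowNets can be trained at rate $1/T$ with no error floor. When guarantees may not depend on the numbers of parameters and states, the two sampling costs have different exponents. About $\epsilon^{-3}$ trajectories are needed however they are reused, while about $\epsilon^{-2}$ reward evaluations suffice, and one algorithm attains both counts. The questions in Remark 3 and the case of on-policy trajectory laws are not settled here.

## A Proof of Main Theorems

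### A.1 Some Useful Results

**Fact 1 (Gaussian composition; see [28]).** Let $\mathbb Q,\mathbb Q'$ be laws of $(y_1,\dots,y_T)$. Suppose that, given any past, $y_t$ is Gaussian with the same covariance $\Sigma$ under both laws. Suppose also that the difference $x$ of the two conditional means always satisfies $x^\top\Sigma^{-1}x\le\rho/T$. Then, for $\nu\ge1$,
$$\mathbb E_{\mathbb Q}(d\mathbb Q'/d\mathbb Q)^\nu\le e^{\nu(\nu-1)\rho/2},\qquad \mathrm{TV}(\mathbb Q,\mathbb Q')\le\sqrt\rho/2.$$

The first bound follows from the Gaussian moment generating function by successive conditioning. The second is Pinsker's inequality.

**Fact 2 (Fourier features [29]).** For every bounded set $\Omega$ in a Euclidean space, there is a smooth map $\varphi$ into the unit sphere of another Euclidean space such that $\|D^j\varphi\|\le C$ for $j=1,2,3$ and
$$\|\varphi(x)-\varphi(x')\|^2\ge\tfrac12\min\{1,\|x-x'\|^2\}\qquad(x,x'\in\Omega).$$

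*Proof.* Take $\varphi(x)=M^{-1/2}(e^{\mathrm i\langle\omega_l,x\rangle})_{l\le M}$ with independent standard Gaussian $\omega_l$. Consider the functions
$$\langle\omega,v\rangle^6\quad\text{and}\quad\frac{2-2\cos(a\langle\omega,v\rangle)}{\min\{1,a^2\}}.$$
They extend continuously to the compact set $\|v\|=1$, $0\le a\le\operatorname{diam}\Omega$, and they have integrable envelopes. Their means are $15$ and at least $0.78$. By the uniform law of large numbers, for large $M$ some realization has empirical means at most $16$ and at least $1/2$ throughout this set. Hölder's inequality then gives the derivative bounds. ∎

### A.2 Useful Lemmas

The first two lemmas serve Theorem 1. Write $pg=\mathbb E_{\tau\sim p}g(\tau)$.

**Lemma 3.** Run Algorithm 1 with trajectory law $p$. Suppose each query is determined by the earlier answers and by randomness independent of the blocks and of the $\xi_{j,t}$. Then
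$$\sum_{t\le T}\mathbb E\|a_{1,t}-pg_t\|^2\le C.$$

**Lemma 4.** In Algorithm 2, every task satisfies
$$\sum_{t\le T}\mathbb E\|v_i^t-\nabla\ell_i(\theta_i^t)\|^2\le CG^2+\frac{L^2}4\sum_{t\le T}\mathbb E\|\theta_i^{t+1}-\theta_i^t\|^2.$$

The remaining lemmas serve Theorem 3. Let $k$ exceed a large absolute constant. Let $X=(x_1,\dots,x_{2k})$ range over a product $\mathcal X$ of Euclidean spaces, and put $\mathcal B=\{\|X\|\le5k\}$.

A **path system** consists of a finite set $Z$ and smooth maps $g_j(X;z)$ for $j\le2k$ and $z\in Z$. The map $g_j$ takes values in the space of $x_j$ and depends on $X$ only through $x_1,\dots,x_{j-1}$. On $\mathcal B$ it satisfies $\|g_j\|\le3k$, and its first two derivatives are bounded by $k^{C_0}$, where $C_0$ is an absolute constant.

For a law $P$ on $Z$, let $\bar g_j=\mathbb E_{z\sim P}g_j$. Call $P$ **regular** if, on $\mathcal B$ and for all $j$,
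$$\big|\|\bar g_j\|-1\big|\le k^{-5},\qquad \mathbb E_{z\sim P}|\langle g_j-\bar g_j,x_j\rangle|\le k^{-5}.$$
Say that $X$ **solves** $P$ if $X\in\mathcal B$ and $\sum_j\|x_j-\bar g_j(X)\|^2\le k/200$.

**Lemma 5.** There is a path system with the following property. For every learner that receives $n\le k^3/100$ independent samples, there is a regular $P$ that it solves with probability at most $0.1$.

We next turn a path system into a loss. Add a clock variable $t\in\mathbb R$, and set $b=\lceil(C_0+4)\ln k\rceil+1$ and $\gamma=10^{-3}$. At a point with clock $t$, measure directions by the **local norm**
$$|(\dot t,\dot X)|_t^2=\dot t^2+\sum_j\Lambda_j(t)^2\|\dot x_j\|^2,\qquad \Lambda_j(t)=e^{(t-(j-1)b-1)_+}.$$
Derivatives are measured in the induced operator norms. The local norms at clocks $t$ and $t'$ differ by a factor of at most $e^{|t-t'|}$. This norm stretches old blocks, so a sharp dependence on them has a small local derivative.

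**Lemma 6.** For every path system there are smooth functions $h_z:\mathbb R\times\mathcal X\to[-1,0]$ supported in a common compact set. Their first two derivatives are at most $C$ in the local norm, and $h_z(0,0)=-3\gamma$. If $P$ is regular and $h=\mathbb E_Ph_z$, then
$$h(t,X)\le-2\gamma\ \text{ and }\ |Dh(t,X)|_t\le\frac c{k\ln k}\quad\Longrightarrow\quad X\text{ solves }P.$$

**Lemma 7.** For every compact $\mathcal K\subset\mathbb R\times\mathcal X$ there are a dimension $d$ and maps
$$\Psi:\mathcal K\to\mathbb R^d,\qquad \Pi:\mathbb R^d\to\mathbb R\times\mathcal X,\qquad \upsilon:\mathbb R^d\to[0,1],$$
with $\Pi\circ\Psi=\mathrm{id}$ and $\upsilon\circ\Psi=1$, such that the following holds. Let $h$ be smooth and supported in $\mathcal K$, with its values and first two local derivatives bounded by $C'$. Then $\tilde h=\upsilon\cdot(h\circ\Pi)$ is twice continuously differentiable, and its first two Euclidean derivatives are at most $CC'$. Moreover, with the local norm on the right,
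$$\|\nabla\tilde h(\theta)\|\ge c\,\upsilon(\theta)\,|Dh(\Pi\theta)|.$$

### A.3 Proof of Theorem 1

Define
$$\Phi^t=\frac1N\sum_i\Big[\ell_i(\theta_i^t)+\frac\lambda2\|\theta_i^t-w^t\|^2\Big],\quad d_i^t=\theta_i^{t+1}-\theta_i^t,\quad E_i^t=v_i^t-\nabla\ell_i(\theta_i^t).$$
Step 4 of Algorithm 2 gives
$$w^{t+1}=\frac1N\sum_i\theta_i^{t+1},\qquad \lambda(\theta_i^{t+1}-w^{t+1})=-v_i^t-d_i^t/\eta.\tag{4}$$
The penalty is jointly convex, and its gradient in $w$ vanishes at the new iterate. By (4), it increases by at most $-\frac1N\sum_i\langle v_i^t+d_i^t/\eta,d_i^t\rangle$. Smoothness of $\ell_i$, the bound $L\le1/(2\eta)$ and Young's inequality then yield
$$\Phi^{t+1}-\Phi^t\le\frac1N\sum_i\Big[\eta\|E_i^t\|^2-\frac{\|d_i^t\|^2}{2\eta}\Big].\tag{5}$$

Let $\mathsf E=\frac1N\sum_{i,t}\mathbb E\|E_i^t\|^2$ and $\mathsf M=\frac1N\sum_{i,t}\mathbb E\|d_i^t\|^2$. Since $\Phi^1=\ell^0$ and $\Phi^t\ge\mathcal L(w^t)$, summing (5) gives $\mathsf M\le2\eta\Delta+2\eta^2\mathsf E$. Lemma 4 gives $\mathsf E\le CG^2+L^2\mathsf M/4$. Together these imply
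$$\mathsf E\le C(G^2+L\Delta).$$
Also by (5), $\mathbb E(\mathcal L(\hat w)-\ell^0)_+\le\eta\mathsf E$. This is the second part of (1).

By (4) and smoothness,
$$\|\nabla\ell_i(\theta_i^{t+1})+\lambda(\theta_i^{t+1}-w^{t+1})\|\le\|E_i^t\|+\frac3{2\eta}\|d_i^t\|.$$
The mean square of the right side over $i$ and $t$ is at most $(11\mathsf E+9\Delta/\eta)/T$. This proves the first part of (1).

For $\lambda>L$, Lemma 2 and (4) give $\nabla\mathcal L(\hat w)=\frac\lambda N\sum_i(\hat\theta_i-\theta_i^\star(\hat w))$. Jensen's inequality and Lemma 2 now prove (2).

For (3), let $z_i=\nabla\ell_i(\hat\theta_i)+\lambda(\hat\theta_i-\hat w)$ and write
$$\lambda(\hat w-\hat\theta_i)=\nabla\ell_i(\hat w)+\big[\nabla\ell_i(\hat\theta_i)-\nabla\ell_i(\hat w)\big]-z_i .$$
The left side averages to zero over $i$. Subtracting the average over $i$ is a contraction for the norm $(\frac1N\sum_i\mathbb E\|\cdot\|^2)^{1/2}$. Hence the square root $x$ of the left side of (3) satisfies $\lambda x\le\kappa_2+Lx+\epsilon_T$.

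Finally, each task scores $Jm=O(T\log^2T)$ trajectories and draws at most $\lceil T/q\rceil T+100qT$ others. ∎

### A.4 Proof of Theorem 2

Let the root have $M$ terminal children, drawn uniformly. Put flow $2+\sin\theta$ on every edge, and let $w^0=0$. Set $a=1/(10\sqrt n)$ and choose a uniformly random sign. Draw the rewards independently from $\{1,3\}$ with mean $2\pm a$, according to that sign.

If $\bar a$ is the average of $R-2$, then $\ell(\theta)=(\sin\theta-\bar a)^2+\text{const}$. For large $M$, we have $|\bar a\mp a|\le a/2$ with probability at least $0.9$.

On this event, let $\hat w$ be an $(a/5)$-solution. Here we may take $G=36$ and $L=44$, so Lemma 2 gives $|\ell'(\hat w)|<a/2$ and $\ell(\hat w)\le\ell(0)+0.1$. The latter forces $|\sin\hat w|\le1/2$, and so
$$|\sin\hat w-\bar a|\le|\ell'(\hat w)|<a/2.$$
Thus $\sin\hat w$ has the hidden sign.

Each newly evaluated state contributes at most $3a^2$ to the Kullback–Leibler divergence between the two signs. The total is at most $0.03$, so by Pinsker's inequality every test errs with probability at least $0.435$. The learner therefore fails with probability at least $1/3$ on average over rewards, and hence for some fixed reward. ∎

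### A.5 Proof of Theorem 3

Take the smallest admissible $k$ with $n\le k^3/100$. Apply Lemmas 5, 6 and 7 in turn to obtain functions $\tilde h_z$ on $\mathbb R^d$.

Give the root one terminal child for each $z\in Z$, with reward $1$ and flow
$$F_\theta(s_0,z)=1+\sqrt{2+\tilde h_z(\theta)}.$$
Assumptions 1 and 2 hold with absolute constants. A trajectory law is a law $P$ on $Z$, and its loss is $\ell=2+\tilde h$ with $h=\mathbb E_Ph_z$. Let $w^0=\Psi(0,0)$, so that $\ell^0=2-3\gamma$.

Let $P$ be regular, and let $\hat w$ be an $\epsilon$-solution with $\epsilon\le c/(k\ln k)$. For small enough $c$, Lemma 2 gives $\|\nabla\tilde h(\hat w)\|\le2\epsilon$ and $\tilde h(\hat w)\le-2\gamma$. Since $-1\le h\le0$, it follows that $\upsilon(\hat w)\ge2\gamma$ and $h(\Pi\hat w)\le-2\gamma$. Lemma 7 now gives $|Dh(\Pi\hat w)|\le C\epsilon$. By Lemma 6, the $X$-component of $\Pi\hat w$ solves $P$.

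The map $\Pi$ does not depend on $P$. Composing the learner with $\Pi$ therefore gives a learner for the path system, and Lemma 5 completes the proof. ∎

### A.6 Proof of Important Lemmas

Auxiliary symbols are local to each proof.

#### A.6.1 Proof of Lemmas 1 and 2

We have $\nabla f_i=2\sum_s(\delta_{i,\theta}(s)-r(s))\nabla\delta_{i,\theta}(s)$, a sum of at most $H_1$ terms. In each term, $|\delta-r|\le H_0+2H_2B$ and $\|\nabla\delta\|\le D$, and $\nabla\delta$ is $2H_2L_1$-Lipschitz. The product rule and Cauchy–Schwarz give Lemma 1.

For $\lambda>L$, the inner objective is $(\lambda-L)$-strongly convex. This gives the distance bound in Lemma 2. The envelope theorem and first-order optimality give $\nabla\mathcal L_i(w)=\lambda(w-\theta_i^\star)=\nabla\ell_i(\theta_i^\star)$. If this vector has norm at most $\epsilon$, then $\|w-\theta_i^\star\|\le\epsilon/L$, and Lemma 1 gives the last two claims. ∎

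#### A.6.2 Proof of Lemma 3

Condition on the outside randomness. Every $g_t$ and $u_{j,t}$, viewed as a function on all trajectories, is then determined by the earlier part of the transcript $Y=(y_{j,t})$. Put
$$e_{j,t}=a_{j,t}-pg_t,\qquad \psi(u)=u+\max_{|x|\le1}(xu-x^2/2).$$
Then $\psi(0)=0$, and $\psi'=1+\operatorname{clip}_{[-1,1]}$ is 1-Lipschitz.

*Step 1: one sample has little influence.* Fix $1\le j<J$ and write $u=u_{j,T+1}$ and $\rho=\alpha_jT/m$. Note that $\rho\le1/(40\ln 2T)$. We claim that
$$\mathbb E\Big[pu-\frac1m\sum_{\tau\in S_j}\psi(u(\tau))\Big]\le2\rho.\tag{6}$$

Fix one position $\tau$ in $S_j$ and condition on all other samples. Let $\mathbb Q_\tau$ be the law of $Y$. Given the past, changing $\tau$ moves $a_{j,t}$ by at most $4/m$, and this affects only $y_{j-1,t}$ and $y_{j,t}$. Since
$$\frac{16}{m^2}\big(\sigma_{j-1}^{-2}+\sigma_j^{-2}\big)=\frac\rho T,$$
Fact 1 applies.

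Let $W=\mathbb E_{\tau'\sim p}[d\mathbb Q_{\tau'}/d\mathbb Q_\tau](Y)$. Reweighting by $W$ makes $\tau$ independent of $Y$ and preserves both marginals. Hence $\mathbb E[pu]=\mathbb E[Wu(\tau)]$ and $\mathbb EW=1$. Jensen's inequality gives $\mathbb EW^\nu\le e^{\nu(\nu-1)\rho/2}$.

Choosing $x=\min\{W,2\}-1$ in the definition of $\psi$ gives
$$Wu(\tau)-\psi(u(\tau))\le\tfrac12(W-1)^2+(W-2)_+|u(\tau)|.$$
The first term has mean at most $(e^\rho-1)/2\le\rho$. For the second, take $\nu=1/(2\rho)$ to get
$$\mathbb E(W-2)_+^2\le2^{2-\nu}\,\mathbb EW^\nu\le4e^{-1/(5\rho)}.$$
The variable $u(\tau)$ is a drift of size at most $4T$ plus a martingale of variance at most $\alpha_j^2\sigma_j^2T=80\rho\le1$. So $\mathbb Eu(\tau)^2\le25T^2$. By Cauchy–Schwarz, the second term has mean at most
$$10T\big(e^{-1/(20\rho)}\big)^2\le10T\cdot(2T)^{-2}\cdot20\rho\le\rho.$$
This proves (6).

*Step 2: each block is almost as accurate as the next.* Apply the smoothness of $\psi$ to each update of $u_{j,t}$, and average over $S_j$. Subtract $pu=\alpha_j\sum_t\langle y_{j,t},pg_t\rangle$ and take expectations. Since $y_{j,t}=e_{j+1,t}-e_{j,t}+\sigma_j\xi_{j,t}$, inequality (6) yields
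$$-2\rho\le\sum_t\mathbb E\Big[\alpha_j\langle e_{j+1,t}-e_{j,t},e_{j,t}\rangle+\frac{\alpha_j^2}2\big(\|e_{j+1,t}-e_{j,t}\|^2+\sigma_j^2\big)\Big].$$
Use $2\langle x-y,y\rangle=\|x\|^2-\|y\|^2-\|x-y\|^2$ and $\alpha_j\le1$ to obtain
$$\sum_t\mathbb E\|e_{j,t}\|^2-\sum_t\mathbb E\|e_{j+1,t}\|^2\le\frac{4\rho}{\alpha_j}+\alpha_j\sigma_j^2T=\frac{84T}m.$$

*Step 3: the last block.* Replacing all of $S_J$ moves $a_{J,t}$ by at most $2$, and $4T/\sigma_{J-1}^2\le m^{-2}$. By Fact 1, the pair $(S_J,Y)$ is within total variation $1/(2m)$ of an independent pair with the same marginals. Under independence, $\mathbb E\|e_{J,t}\|^2\le1/m$. Since $\|e_{J,t}\|^2\le4$ always, the true expectation is at most $3/m$.

Summing over blocks gives $\sum_t\mathbb E\|e_{1,t}\|^2\le84JT/m\le C$. ∎

#### A.6.3 Proof of Lemma 4

Drop the index $i$, and write
$$\phi^t=\nabla\ell(\theta^t,r^t)-\nabla\ell(\theta^t),\quad \varepsilon^t=v^t-\nabla\ell(\theta^t,r^t),\quad b^t=\nabla\ell(\theta^t)+e^t+G\sigma_0\xi_{0,t}.$$
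For a sequence $x^t$, let $\Sigma_x=\sum_t\mathbb E\|x^t\|^2$. All sums below are finite.

The unscored trajectories and the randomness of the other tasks are independent of this task's blocks and noise. Lemma 3 therefore gives $\Sigma_e\le CG^2$. Also $T\sigma_0^2\le1$.

*The proxy.* Let $\|r\|_p^2=\mathbb E_{\tau\sim p}\sum_{s\in\tau\setminus\{s_0\}}r(s)^2$, with the corresponding inner product. For every fixed $y\in\mathbb R^d$,
$$2\big\langle r^t-R,\langle y,\nabla\delta_{\theta^t}\rangle\big\rangle_p=-\langle y,\phi^t\rangle,\qquad \|\langle y,\nabla\delta_{\theta^t}\rangle\|_p^2\le Q\|y\|^2.$$
For the Gaussian noise, $\mathbb E\|\langle\xi_{0,t},\nabla\delta_{\theta^t}\rangle\|_p^2\le Q$, with no factor $d$.

Put $n^t=\varepsilon^t-e^t$, so that $v^t-b^t=\phi^t+n^t-G\sigma_0\xi_{0,t}$. Clipping is nonexpansive and fixes $R$. Hence
$$\begin{aligned}\mathbb E\|r^{t+1}-R\|_p^2-\mathbb E\|r^t-R\|_p^2&\le\frac1{4Q}\mathbb E\big[-2\langle\phi^t+n^t,\phi^t\rangle+\|\phi^t+n^t\|^2+G^2\sigma_0^2\big]\\&=\frac1{4Q}\mathbb E\big[\|n^t\|^2-\|\phi^t\|^2+G^2\sigma_0^2\big].\end{aligned}$$
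Since $4Q\|R\|_p^2\le4QH_1H_0^2\le G^2$, summing over $t$ gives
$$\Sigma_\phi\le CG^2+2\Sigma_\varepsilon.\tag{7}$$
Clipping also fixes $r^t$, so
$$4Q\sum_t\mathbb E\|r^{t+1}-r^t\|_p^2\le3(\Sigma_\phi+\Sigma_\varepsilon+\Sigma_e)+G^2\le CG^2+9\Sigma_\varepsilon.\tag{8}$$

*The recursive estimator.* At a restart, $\mathbb E\|\varepsilon^t\|^2\le G^2/T$. Between restarts, $\varepsilon^t$ is a martingale. By Lemma 1, its increments have second moment at most
$$\frac1{100q}\mathbb E\big[2L^2\|\theta^t-\theta^{t-1}\|^2+8Q\|r^t-r^{t-1}\|_p^2\big].$$
Each increment affects at most $q$ rounds. With $\mathsf M=\sum_t\mathbb E\|\theta^{t+1}-\theta^t\|^2$, inequality (8) gives
$$\Sigma_\varepsilon\le CG^2+\frac{2L^2\mathsf M+18\Sigma_\varepsilon}{100}.$$
Thus $\Sigma_\varepsilon\le CG^2+L^2\mathsf M/41$. By (7), the sum in the lemma is at most $2\Sigma_\phi+2\Sigma_\varepsilon\le CG^2+6\Sigma_\varepsilon$, which proves the claim. ∎

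#### A.6.4 Proof of Lemma 5

The blocks come in $k$ pairs, and each sample belongs to a user. An accurate odd block is necessarily correlated with the noise of many sampled users. The following even block must list those users, and listed users carry no information about later pairs.

Let $U=k^{20}$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. An auxiliary dimension $M$ is chosen last. The symbol $o(1)$ refers to $M\to\infty$ with $k$ fixed, and it is uniform over learners and over $X\in\mathcal B$.

*Step 1: the samples.* The secret consists of independent $\mathcal N(0,I_M/M)$ vectors $\mu_{j,A}$ and $\xi_{j,A,v}$, for $j\le k$, $A\subseteq[U]$ and $v\in[U]$. Call it typical if its Gram matrix is entrywise within $M^{-1/4}$ of the identity. This has probability $1-o(1)$.

A raw record consists of a uniformly random user $u\in[U]$ and the vectors
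$$Y_{j,A}=\mu_{j,A}+k\,\xi_{j,A,u}\quad(u\notin A),\qquad \tilde\xi_{j,A,v}=\xi_{j,A,v}+k^5\zeta_{j,A,v}\quad(\text{all }j,A,v).$$
Here the $\zeta_{j,A,v}\sim\mathcal N(0,I_M/M)$ are drawn afresh for each record.

For each $u$, take a finite $1/M$-net of the records with all $\|Y_{j,A}\|\le3k$ and all $\|\tilde\xi_{j,A,v}\|\le3k^5$. Let $Z$ be the union of these nets. The law $P$ is that of a raw record rounded to the nearest net point with the same user.

*Step 2: the maps.* The odd block $x_{2j-1}$ has a component $x_{2j-1,A}\in\mathbb R^M$ for each $A\subseteq[U]$. The even block $x_{2j}$ has real coordinates indexed by $0,1,\dots,U$. Define
$$\vartheta_{j,v}=\frac\pi2\,\chi\Big(k^4\sum_{i<j}x_{2i,v}^2\Big),\qquad \omega_{j,A}=\prod_{v\in A}\sin\vartheta_{j,v}\prod_{v\notin A}\cos\vartheta_{j,v}.$$
Then $\sum_A\omega_{j,A}^2=1$. Call $v$ **silenced at $j$** if $|x_{2i,v}|\ge k^{-2}$ for some $i<j$. In that case $\omega_{j,A}=0$ whenever $v\notin A$.

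For $a\in\mathbb R^U$, let $\mathsf e(a)$ be the unit vector proportional to $(1,\chi(k^2a_1),\dots,\chi(k^2a_U))$. Set
$$g_{2j-1}=\big(\omega_{j,A}\mathbf 1_{u\notin A}Y_{j,A}\big)_A,\qquad g_{2j}=\mathsf e(\hat a_j),\qquad \hat a_{j,v}=\sum_{A\not\ni v}\omega_{j,A}\langle\tilde\xi_{j,A,v},x_{2j-1,A}\rangle.$$

These maps have norm at most $3k$. The vector $(\omega_{j,A})_A$ is a tensor product of the unit vectors $(\cos\vartheta_{j,v},\sin\vartheta_{j,v})$, so all its partial derivatives in the angles have norm one. Each $\hat a_{j,v}$ is a bilinear form in $(\omega_j,x_{2j-1})$ of norm at most $3k^5$. The chain rule therefore bounds the first two derivatives on $\mathcal B$ by a fixed polynomial in $k$ and $U$, independently of $M$. So we have a path system.

The maps are also Lipschitz in the record, with a constant independent of $M$. For a typical secret, a raw record satisfies the norm bounds with probability $1-o(1)$. Rounding thus changes the expectations below by $o(1)$.

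*Step 3: typical secrets give regular laws.* Put
$$\mu_j=(\omega_{j,A}\mu_{j,A})_A,\qquad \xi_{j,v}=(\omega_{j,A}\mathbf 1_{v\notin A}\xi_{j,A,v})_A,\qquad a_{j,v}=\langle\xi_{j,v},x_{2j-1}\rangle.$$
For a typical secret, $\|\mu_j\|=1+o(1)$, and the Gram matrix of $(\xi_{j,v})_v$ has norm at most $2$. Hence
$$\sum_va_{j,v}^2\le2\|x_{2j-1}\|^2,\qquad \Big\|\frac1U\sum_v\xi_{j,v}\Big\|\le\sqrt{2/U}.\tag{9}$$

On $\mathcal B$, at most $50k^6$ users have $\vartheta_{j,u}\ne0$. For every other user, $g_{2j-1}-k\xi_{j,u}=\mu_j$. For the exceptional users, the two sides differ by at most $2$. With (9), this gives
$$\|\bar g_{2j-1}-\mu_j\|\le Ck^{-9},\qquad \mathbb E|\langle g_{2j-1}-\mu_j,x_{2j-1}\rangle|\le Ck^{-8}.$$
At a fixed $X$, the error $\hat a_{j,v}-a_{j,v}$ is centered with variance at most $25k^{12}/M$. So $\mathbb E\|g_{2j}-\mathsf e(a_j)\|=o(1)$. Thus $P$ is regular.

*Step 4: what the learner cannot see.* Draw the secret at random, and give the learner the $n$ raw records. Condition on their users, which form a set $\mathcal U$ of size at most $n$. Let $\zeta^{(l)}$ be the noise of record $l$, and define
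$$\xi^\circ_{j,A,v}=\xi_{j,A,v}-k^{-5}\sum_{l=1}^n\zeta^{(l)}_{j,A,v},\qquad \mu^\circ_{j,A}=\mu_{j,A}-\frac1k\sum_{u\in\mathcal U\setminus A}\xi^\circ_{j,A,u}.$$
Direct computation of covariances shows the following.

- Every $\xi^\circ$, and hence every $\mu^\circ$, is uncorrelated with every observed $\tilde\xi$.
- For $v\notin\mathcal U$, the vector $\xi^\circ_{j,A,v}$ is uncorrelated with every observed $Y$.
- Every $\mu^\circ_{j,A}$ is uncorrelated with every observed $Y$. The only nontrivial covariance is $(1-k^{-1}\cdot k)I_M/M=0$.

All these vectors are jointly Gaussian. So the $\mu^\circ_{j,A}$, and the $\xi^\circ_{j,A,v}$ with $v\notin\mathcal U$, are independent of the learner's output $X$. We may assume $X\in\mathcal B$. Their inner products with $x_{2j-1,A}$ are then $o(1)$ in probability, and their number does not depend on $M$. Also, with probability $1-o(1)$, all $\|\xi^\circ_{j,A,v}-\xi_{j,A,v}\|$ are at most $2\sqrt n\,k^{-5}$.

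Multiply these inner products by $\omega_{j,A}$ and sum over $A$, using $\sum_A\omega_{j,A}\|x_{2j-1,A}\|\le\|x_{2j-1}\|$. With probability $1-o(1)$, the secret is typical and every $j$ with $\|x_{2j-1}\|\le1.2$ satisfies
$$\sum_{u\in\mathcal U}a_{j,u}\ge k\langle\mu_j,x_{2j-1}\rangle-1,\qquad |a_{j,v}|<k^{-2}/2\quad(v\notin\mathcal U).\tag{10}$$

*Step 5: counting silenced users.* Suppose that this event holds and that $X$ solves $P$. Then at least $k/2$ pairs have both blocks within $0.1$ of their targets $\bar g$. Fix such a pair $j$.

We have $\|x_{2j-1}\|\le1.2$ and $\langle\mu_j,x_{2j-1}\rangle\ge0.8$. By (9) and (10),
$$\sum_{u\in\mathcal U}a_{j,u}\ge0.7k,\qquad \sum_va_{j,v}^2\le3.$$
Users with $a_{j,u}<k^{-2}$ contribute at most $0.01k$ to the first sum. By Cauchy–Schwarz, at least $k^2/10$ users have $a_{j,u}\ge k^{-2}$.

It follows that every entry of $\mathsf e=\mathsf e(a_j)$ is at most $\sqrt{10}/k$. Apart from coordinate $0$, the support of $\mathsf e$ lies in $\mathcal U$, by (10). It contains no user silenced at $j$, because such a user has $a_{j,v}=0$.

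The even block satisfies $\langle x_{2j},\mathsf e\rangle\ge0.8$ and $\|x_{2j}\|\le1.2$. Let $V_j$ be the set of users $v$ in the support of $\mathsf e$ with $|x_{2j,v}|\ge k^{-2}$. Coordinates outside $V_j$ contribute at most $4/k+k^{-2}\sqrt n\le0.2$ to the inner product. So the restriction of $\mathsf e$ to $V_j$ has norm at least $1/2$, and therefore $|V_j|\ge k^2/40$.

The users in $V_j$ are silenced at all later pairs. The sets $V_j$ are thus disjoint subsets of $\mathcal U$, which gives $n\ge k^3/80$, a contradiction.

Hence, with probability $1-o(1)$, the secret is typical and the learner fails. Choose $M$, independently of the learner, to make this probability at least $0.9$. Averaging over secrets gives the required $P$. ∎

#### A.6.5 Proof of Lemma 6

Let $\beta_j(t)=\chi(t-(j-1)b)$, with $\chi$ as above. Choose smooth functions $\varsigma,\Gamma,V$, whose first two derivatives are bounded by absolute constants, as follows.

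- $\varsigma(s)=s$ for $|s|\le5.5$, and $|\varsigma|\le6$.
- $\Gamma$ is nondecreasing with values in $[-1,0]$. It equals $x-3\gamma$ on $[-3\gamma,2\gamma]$ and $0$ on $[4\gamma,\infty)$.
- $V(t)=-\gamma t/(2kb)$ for $t\le2kb$. Moreover $V\ge-2\gamma$, and $V(t)\to\infty$ as $t\to\infty$.

With $s_j=\langle g_j(X;z),x_j\rangle/k$, define
$$H=V(t)+\frac1k\sum_j\big(\|x_j\|^2+\beta_j^2\big)-2\sum_j\beta_j\,\varsigma(s_j),\qquad h_z=\Gamma(H).$$
Since $H\ge V(t)+\|X\|^2/k-24k$, all $h_z$ vanish outside one compact subset of $\mathbb R\times\mathcal B$. At the origin $H=0$, so $h_z(0,0)=-3\gamma$.

*Derivatives.* Let $j_*$ be the largest $j\le2k$ with $t>(j-1)b$, or $0$ if there is none. Near $t$, we have $\beta_j=0$ for $j>j_*$ and $\beta_j=1$ for $j<j_*$.

For $j<j_*$ we have $\Lambda_j(t)\ge k^{C_0+4}$, so the first two local derivatives of $s_j$ are $O(k^{-2})$. The function $s_{j_*}$ is linear in $x_{j_*}$, with a coefficient of norm at most $3$. All its other first and second derivatives involve an earlier block, so they are also $O(k^{-2})$. On $\mathcal B$, the first two derivatives of $\|X\|^2/k$ are at most $10$. Thus $H$ and $h_z$ have bounded first and second local derivatives.

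*The mean.* Let $\bar s_j=\mathbb E_Ps_j$. Let $\bar H$ be $H$ with $\bar s$ in place of $s$. By regularity, $\mathbb E\|s-\bar s\|_1\le2k^{-5}$.

At a fixed point $(t,X)$, the chain rule has the form
$$Dh_z=\mathsf A(s)+\sum_{j\le j_*}\mathsf B_j(s)\,Ds_j.$$
Here $\mathsf A$ and $\mathsf B_j$ are $C$-Lipschitz in $s$ for the $\ell_1$ norm and do not otherwise depend on $z$. Moreover $\sum_{j\le j_*}|Ds_j|_t\le C$ and $\mathbb EDs_j=D\bar s_j$. Replacing $s$ by $\bar s$ in the coefficients gives, on $\mathbb R\times\mathcal B$,
$$|h-\Gamma(\bar H)|+|Dh-D\Gamma(\bar H)|_t\le Ck^{-5}.\tag{11}$$
On this set $|\bar s_j|\le5.5$, so
$$\bar H=V(t)+\frac1k\sum_j\Big[\|x_j-\beta_j\bar g_j\|^2+\beta_j^2\big(1-\|\bar g_j\|^2\big)\Big]\ge-3\gamma.\tag{12}$$

*Stationary points.* Suppose $h(t,X)\le-2\gamma$. Then $X\in\mathcal B$. By (11), $\bar H\le2\gamma$, and hence $\Gamma'(\bar H)=1$.

If $t\le2kb$, consider the direction $\dot t=1$, $\dot x_j=\beta_j'(t)\bar g_j(X)$. At most one block moves, and it has $\Lambda_j(t)=1$. So this direction has local norm at most $C$.

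Along it, every $x_i-\beta_i\bar g_i$ has derivative zero. Indeed, up to and including the moving block, $\bar g_i$ depends only on blocks that stay fixed. After the moving block, $\beta_i=0$. By (12), the derivative of $\bar H$ is
$$-\frac{\gamma}{2kb}+O(k^{-6}).$$
With (11), this gives $|Dh|_t>c/(k\ln k)$.

A point satisfying both hypotheses of the lemma therefore has $t>2kb$. There all $\beta_j=1$, and (12) gives
$$\frac1k\sum_j\|x_j-\bar g_j\|^2\le4\gamma+Ck^{-5}\le\frac1{200}.\qquad∎$$

#### A.6.6 Proof of Lemma 7

*The embedding.* Let $\Omega$ be a compact box containing the Euclidean 1-neighborhood of $\mathcal K$. Let $l$ range over the integers within distance $1$ of its clock interval, and put $A_lX=(\Lambda_j(l)x_j)_j$. Take $\varphi$ from Fact 2 for a set containing all $A_lX$ with $(t,X)\in\Omega$.

Fix a smooth $\omega:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Define
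$$\Psi(t,X)=\Big(t,\ \big(\omega(t-l)\,\varphi(A_lX)\big)_l\Big).$$
At most two indices $l$ are active at any clock. So the first three derivatives of $\Psi$ are at most $C$ in the local norm.

Let $p=(t,X)$ and $p'=(t',X')$ lie in $\Omega$, and let $l$ be an integer nearest to $t$. The distance $\|\Psi(p)-\Psi(p')\|$ is at least $|t-t'|$. It is also at least $\|\varphi(A_lX)-\varphi(A_lX')\|-C|t-t'|$. Hence
$$\|\Psi(p)-\Psi(p')\|\ge c\min\{1,|p-p'|_t\}.\tag{13}$$
In particular, $\|D\Psi(p)v\|\ge c|v|_t$ in the interior of $\Omega$.

*The projection.* For a small absolute constant $r_0$, let $\mathcal O$ be the open $r_0$-neighborhood of $\Psi(\mathcal K)$. Take $\theta\in\mathcal O$ and $p_0\in\mathcal K$ with $\|\theta-\Psi(p_0)\|<r_0$. Use linear coordinates in which the local norm at $p_0$ is Euclidean.

By (13), every minimizer of $\frac12\|\Psi(p)-\theta\|^2$ over $\Omega$ lies within $Cr_0$ of $p_0$, and so is an interior point. On that ball the Hessian is
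$$\mathsf H=D\Psi^\top D\Psi+O(r_0).$$
For small $r_0$ we get $cI\preceq\mathsf H\preceq CI$. The minimizer $\Pi(\theta)$ is therefore unique, and it solves
$$D\Psi(p)^\top(\Psi(p)-\theta)=0.$$
The left side has bounded first and second derivatives in $(p,\theta)$. The implicit function theorem gives $D\Pi=\mathsf H^{-1}D\Psi^\top$. Differentiating the equation once more gives $\|D^2\Pi\|\le C$. All these bounds are in operator norm and do not depend on the dimension.

*The extension.* On $\mathcal O$, let $\varrho(\theta)=\|\theta-\Psi(\Pi\theta)\|^2$ and $\upsilon=1-\chi(2\varrho/r_0^2)$. Outside $\mathcal O$, set $\upsilon=0$ and $\Pi=0$.

The support of $\tilde h$ lies within $r_0/\sqrt2$ of $\Psi(\mathcal K)$, so it is a compact subset of $\mathcal O$. The chain rule gives the stated regularity and derivative bounds.

Finally, $\nabla\varrho=2(\theta-\Psi(\Pi\theta))$ is orthogonal to the range of $D\Psi$, while $\nabla(h\circ\Pi)=D\Psi\,\mathsf H^{-1}\nabla h$ lies in that range. Therefore
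$$\|\nabla\tilde h\|\ge\upsilon\,\|D\Psi\,\mathsf H^{-1}\nabla h\|\ge c\,\upsilon\,|Dh|.\qquad∎$$
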